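# Max Flow and Min Cut with two length bounds: how long must the flow paths be?

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a network with integer capacities in which cutting all $s$–$t$ paths of at most $B$ arcs costs at least $k$. If $B\le3$, then such paths carry an integral flow of value $k$, but for larger $B$ longer paths may be needed. We study the least length $L(B,k)$ that always suffices. For node-disjoint paths and fixed $B$, Pyber and Tuza gave a bound of order $k^{B-2}$. We show that the exponent does not in fact grow with $B$: for every fixed $B\ge5$ we have $L(B,k)=k^{1+o(1)}$. For fixed $B\ge40$ we construct examples showing that the growth is superlinear, and that $L(B,k)=k\cdot2^{(\log k)^{1-2/B+O(1/B^2)}}$ as $k\to\infty$. We also show that $L(B,k)=k^{\Theta(1+B/\log\log k)}$ whenever $5\le B\le\sqrt k$. The upper bounds hold for directed and undirected networks, and the examples are undirected with unit capacities. All of these bounds carry over to node-disjoint paths with the lengths shifted by one.

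**Mathematics Subject Classification** 90B10 · 90C27 · 05C40

## 1 Introduction

The Max Flow/Min Cut Theorem converts a guarantee about failures into a routing. If no failure of total capacity less than $k$ separates $s$ from $t$, then $k$ units can be sent at once. In communication networks a stronger guarantee is often wanted, namely that after any such failure some path of at most $B$ arcs survives. It is natural to ask what routing this guarantee provides.

Mahjoub and McCormick [11] prove that for $B\le3$ it provides an integral flow of value $k$ on paths of at most $B$ arcs. They note that this fails at $B=4$, and that in general the flow can be smaller than the cut by a factor of $\Theta(B)$. Their comparison keeps the length bound and gives up flow value. However, their chain of inequalities also places the bounded-length cut below the unrestricted maximum flow, so we can instead keep the full value and give up length. We ask how far their theorem extends in this direction: what is the least length $L(B,k)$ for which an integral flow of value $k$ is guaranteed?

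In this paper we show that $L(B,k)=k^{1+o(1)}$ for each fixed $B\ge5$. An ordinary min cost flow achieves this bound, and its average path has only $k^{o(1)}$ arcs. We then give examples showing how little room remains. All logarithms are to base 2, and we write $\lambda=\log k$. For fixed $B\ge40$ and $k\to\infty$ we prove

$$
\Omega\big(\lambda^{1-1/(\lfloor B/2\rfloor-18)}\big)\ \le\ \log\frac{L(B,k)}{k}\ \le\ \lambda^{1-1/(\lceil B/2\rceil-1)+o(1)} .
$$

Both exponents are $1-2/B+O(1/B^2)$. Secondly, for all $5\le B\le\sqrt k$ we prove

$$
k^{\max\{1,\ B/(560\log\lambda)\}}\ \le\ L(B,k)\ \le\ 8\,k^{1+8B/\log\lambda}.
$$

In this range, therefore, paths of length polynomial in $k$ suffice exactly when $B=O(\log\log k)$.

## 2 Models with two length bounds

### 2.1 The formal model

A network is directed or undirected, may have parallel arcs, and has a source $s$, a sink $t$, and non-negative integer capacities. We use the notation of [11]. A *$B$-path cut* ($B$PC) is a set of arcs meeting every $s$–$t$ path of at most $B$ arcs. We write Int Min $B$PC for the least capacity of such a set, and Int Max $L$PF for the largest value of an integral flow on paths of at most $L$ arcs. Then

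$$\text{Int Max }B\text{PF}\ \le\ \text{Int Min }B\text{PC}\ \le\ \text{Int Max }\infty\text{PF}.$$

For positive integers $B$ and $k$, define $L(B,k)$ to be the least $L$ such that, in every network,

$$\text{Int Min }B\text{PC}\ge k\quad\Longrightarrow\quad\text{Int Max }L\text{PF}\ge k.$$

Thus [11, Theorem 3.2] gives $L(B,k)\le B$ for $B\le3$.

A counterexample to this implication remains one when $B$ increases. Adding a unit-capacity $s$–$t$ edge turns it into a counterexample for $k+1$. Hence $L(B,k)$ is non-decreasing in both arguments.

### 2.2 Review of related work

Lovász et al. [10] began the study of Menger-type theorems for short paths. Boyles and Exoo [4] showed that the ratio of cut to packing can grow linearly with $B$. Complexity and approximation results appear in Itai et al. [8], Baier et al. [3], Lee [9], and Chlamtáč and Kolman [5]. Galil and Yu [7] bound the average length of $k$ disjoint paths in terms of the number of nodes, whereas our bounds do not depend on the size of the network.

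The closest work is that of Pyber and Tuza [12], who treat our question for node-disjoint paths. They show that if at least $k$ nodes are needed to meet all paths of length at most $B$, then there are $k$ disjoint paths of length at most

$$\binom{k+B-2}{B-2}+\binom{k+B-3}{B-2}.$$

For fixed $B$ this has order $k^{B-2}$, and we know of no later improvement. Corollary 3.5 replaces it by $k^{1+o(1)}$. We claim no improvement when $B$ is large compared with $k$.

Some of our ingredients are familiar. The upper bound starts from successive shortest paths [1], and it cuts the network at thresholds of a distance function, as is usual for these problems (see [3,5]). The new step is the choice of the thresholds. Our examples start from the pattern in [11, Sect. 2.3] of a slow route with scarce shortcuts. Dyadic systems of shortcuts were used for bounded-length cuts by Fluschnik et al. [6]. Joining the points of an interval to its two ends is a standard device for range queries, see Alon and Schieber [2].

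### 2.3 Some examples that force a long path

Fix $N\ge1$. A *strand* is a subset of $\{0,\dots,N\}$ containing $0$ and $N$. Given a list $\mathcal S$ of $k-1$ strands, define an undirected unit-capacity network $\mathcal N(\mathcal S)$. Its nodes are $0,\dots,N$ and $1',\dots,(N-1)'$, with $s=0$ and $t=N$. Its edges are as follows.

- Each strand has its own path, which visits its elements in increasing order. We identify the strand with this path.
- The *long path* is $0,1',2',\dots,(N-1)',N$.
- A *rung* joins $p$ to $p'$ for each $0<p<N$.

**Lemma 2.1** *Any $k$ edge-disjoint $s$–$t$ paths in $\mathcal N(\mathcal S)$ include the long path. Hence, if every deletion of at most $k-1$ edges leaves $s$ and $t$ at distance at most $B$, then $L(B,k)\ge N$.*

*Proof* For each $0\le j<N$, exactly $k$ edges join the nodes of index at most $j$ to the other nodes, so all of these edges are used. In particular every edge of the long path is used. A node $p'$ has degree three, so at most one of the paths visits it. That path uses both edges of the long path at $p'$. □

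From now on, $C$ is a set of at most $k-1$ edges of the example under discussion, and distances are measured after deleting $C$. We repeatedly use the following observation:

$$
\begin{gathered}
\text{if } s=p_0,p_1,\dots,p_m=t \text{ are each within distance } D \text{ of } s \text{ or } t,\\
\text{and consecutive ones are within distance } E, \text{ then } \operatorname{dist}(s,t)\le 2D+E.
\end{gathered}\tag{1}
$$

To see this, consider the last $p_i$ within distance $D$ of $s$, and its successor if it has one.

Our first example is elementary, and we do not claim that it is new.

**Lemma 2.2** *$L(B,k)\ge k$ for all $B\ge5$.*

*Proof* Take $N=k$ and the strands $\{0,p,N\}$ for $0<p<N$. If $C$ misses a strand, then $\operatorname{dist}(s,t)\le2$. Otherwise $C$ consists of exactly one edge from each strand. Then (1) applies to $0,1,\dots,N$ with $D=1$ and $E=3$. □

Our other examples have $N=2^h$. A *block of level $i$* is an interval $[q2^i,(q+1)2^i]\subseteq[0,N]$ with $q$ an integer. Choose powers of two $1=\sigma_0\le\sigma_1\le\dots\le\sigma_h$ with $\sigma_i\le2^i$, and put $w_i=2^i/\sigma_i$.

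For $1\le i\le h$ and each multiple $d$ of $\sigma_i$ in $[0,2^i)$, the *fan strand* $F(i,d)$ consists of the points congruent to $0$ or $d$ modulo $2^i$. It has *level* $i$. The list $\mathcal S$ will contain $\mu$ copies of every fan strand, and possibly other strands, each with a level in $\{1,\dots,h\}$. The long path has level 0.

Among the $k$ paths formed by the strands and the long path, at least one avoids $C$. Let $b$ be the highest level of such a path, and let $Z_b$ be the number of these $k$ paths having level at most $b$. The *excess* of a path $P$ is $\max\{0,|P\cap C|-1\}$, and $z_i$ denotes the total excess at level $i$. Since at least $k-Z_b$ of the paths meet $C$,

$$\sum_i z_i+(\text{number of rungs in }C)<Z_b.\tag{2}$$

If $b=0$, then $Z_b=1$, so the long path and all rungs survive. In that case $\operatorname{dist}(p,p+1)\le3$ for every $0\le p<N$.

**Lemma 2.3** *Let $1\le j<i\le h$ with $\sigma_i\le2^j$, and let $x$ be a multiple of $2^j$ in the interior of a block $I$ of level $i$. If $z_j+z_i<\mu2^j/\sigma_i$, then $x$ is within distance 2 of an end of $I$.*

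*Proof* We make one attempt for each multiple $d$ of $\sigma_i$ in $[0,2^j)$ and each $\nu\in\{1,\dots,\mu\}$. Step from $x$ to a neighbor $p$ on copy $\nu$ of $F(j,d)$, which exists because $\sigma_j$ divides $\sigma_i$. Then $p\in I$ and $p\equiv d\pmod{2^j}$. If $p$ is not an end of $I$, step to a neighbor on copy $\nu$ of $F(i,p\bmod2^i)$. This neighbor is an end of $I$.

An attempt gets stuck only when both edges of the prescribed strand at the current node are in $C$, and then that strand has positive excess. Different attempts use different strands. So at most $z_j+z_i$ of the $\mu2^j/\sigma_i$ attempts get stuck. □

## 3 The growth of $L(B,k)$

### 3.1 Min cost flows have short paths

Let $B\ge3$ and $r=\lceil B/2\rceil-1$. Given a real $\gamma>1$, define integers

$$y_0=0,\qquad y_1=1,\qquad y_{j+1}=y_j+\lceil(4\gamma y_j)^\gamma\rceil\quad(j\ge1),$$

and put

$$U=8\,y_r\,k^{(\gamma+1)/(\gamma-1)}.$$

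**Theorem 3.1** *In a directed or undirected network with Int Min $B$PC $\ge k$, there is an integral flow of value $k$ on paths of at most $U$ arcs each. The lengths of its $k$ unit paths sum to at most $(1+\ln k)U$.*

*Proof* If the network is undirected, replace each edge by two opposite arcs of the same capacity. Give every arc cost one. An ordinary cut is a $B$PC, so the successive shortest path algorithm produces integral min cost flows $x^0,x^1,\dots,x^k$, where $x^m$ has value $m$.

Fix $1\le m\le k$. The algorithm provides an integral potential $\pi$ with $\pi_s=0$ such that both $x=x^{m-1}$ and $x=x^m$ satisfy, on each arc $e=v\to w$ of capacity $u_e$,

$$x_e>0\ \Rightarrow\ \pi_w-\pi_v\ge1,\qquad\quad x_e<u_e\ \Rightarrow\ \pi_w-\pi_v\le1.\tag{3}$$

Moreover, the costs of these two flows differ by $N=\pi_t$ (see [1, Sect. 9.7]). By (3), both flows are acyclic, neither uses an edge in both directions, and their paths have at most $N$ arcs. Put $d=k-m+1$ and $\kappa=(\gamma-1)/(\gamma+1)$. We will prove that

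$$N\le8y_r(k/d)^{1/\kappa}.\tag{4}$$

The case $m=k$ gives the first assertion. The right side of (4) is at most $U/d$, so summing over $m$ gives the second.

*Cuts from thresholds.* Decompose $x^{m-1}$ into $m-1$ unit paths. The arcs $v\to w$ of each path partition $\{1,\dots,N\}$ into the integer intervals $(\pi_v,\pi_w]$. Let $\mathcal I$ be the multiset of all these intervals, so that their sizes sum to $(m-1)N$.

Let $X\subseteq\{1,\dots,N\}$ have $2r+3\ge B+1$ elements. Call an interval *crowded* if it contains at least two points of $X$. The arcs $v\to w$ for which $(\pi_v,\pi_w]$ is crowded form a $B$PC. Indeed, the number of points of $X$ not exceeding the potential is $0$ at $s$ and $2r+3$ at $t$, and it rises by at most one on any other arc.

By (3), $x^{m-1}$ saturates every arc of this cut. Hence its capacity equals the number of crowded members of $\mathcal I$. In the undirected case the underlying edges form a $B$PC of the same capacity. Thus every such $X$ crowds at least $k$ members of $\mathcal I$.

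*Averaging over translates.* For a positive integer $g$, consider the sets

$$X_c=\{1,N\}\cup\{c\pm gy_j:0\le j\le r\},\qquad gy_r+2\le c\le N-gy_r-1 .$$

For an interval $I\in\mathcal I$ of size $\ell$, we count the integers $c$ for which $I$ is crowded.

If $1\in I$, then $I$ must contain $c-gy_r$, so there are at most $\ell$ such $c$. The same bound holds if $N\in I$. Call all other intervals *inner*. An inner interval with $\ell\le g$ is never crowded.

Now let $I$ be inner with $\ell>g$. At most $\ell$ values of $c$ lie in $I$. Suppose that $I$ is crowded and lies to the right of $c$. Then it contains $c+gy_j$ and $c+gy_{j+1}$ for some $1\le j<r$, and so $(4\gamma y_j)^\gamma<\ell/g$. With $\alpha=1-1/\gamma$, this gives

$$0<\min I-c\le gy_j<\frac{\ell}{4\gamma}\Big(\frac g\ell\Big)^{\alpha}.$$

The case where $I$ lies to the left of $c$ is symmetric. So $I$ is crowded for at most $\ell+\frac{\ell}{2\gamma}(g/\ell)^\alpha$ values of $c$.

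For real $z\ge1$, let $A(z)$ be the total size of the inner intervals of size at most $z$. Summing our counts gives

$$k(N-2gy_r-2)\le(m-1)N-A(g)+\frac1{2\gamma}\sum_{I\text{ inner},\,|I|>g}|I|\Big(\frac g{|I|}\Big)^{\alpha}.\tag{5}$$

This also holds when there is no admissible $c$, since then the left side is not positive.

*Choosing the scale.* Put $W(z)=dN+A(z)$, so that $dN\le W(z)\le kN$. Choose the positive integer $g$ to maximize $W(g)/g^\kappa$. Then $W(gz)=W(\lfloor gz\rfloor)\le W(g)z^\kappa$ for all real $z\ge1$. The sum in (5) equals

$$\int_1^\infty\big(W(gz)-W(g)\big)\,\alpha z^{-\alpha-1}\,dz\ \le\ W(g)\,\frac{\kappa}{\alpha-\kappa}\ =\ \gamma W(g).$$

Hence (5) yields $W(g)/2\le k(2gy_r+2)$, and so $W(g)\le8kgy_r$.

Write $\omega=W(g)/(dN)$, so that $\omega\le k/d$. Comparing $g$ with 1 in the maximization gives $g^\kappa\le\omega$. Therefore

$$N\le8y_r\,\frac kd\,\frac g\omega\le8y_r\,\frac kd\,\omega^{1/\kappa-1}\le8y_r\Big(\frac kd\Big)^{1/\kappa},$$

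which is (4). □

**Corollary 3.2**

(a) *For fixed $B\ge5$ and $k\to\infty$, we have $\log(L(B,k)/k)=O\big(\lambda^{1-1/r}(\log\lambda)^{1/r}\big)$. In particular $L(B,k)=k^{1+o(1)}$, and the flow can be chosen with average path length $k^{o(1)}$.*

(b) *For all $B\ge3$ and $k\ge4$, we have $L(B,k)\le8k^{1+8B/\log\lambda}$.*

*Proof* Since $y_{j+1}\le(8\gamma y_j)^\gamma$ for $j\ge1$,

$$\log\frac U{8k}\le\frac{2\lambda}{\gamma-1}+(\gamma+\gamma^2+\dots+\gamma^{r-1})\log(8\gamma).\tag{6}$$

For (a), take $\gamma=(\lambda/\log\lambda)^{1/r}$, and use Lemma 2.2 for the lower bound.

For (b), take $\gamma=\lambda^{1/(2r)}$. The geometric sum is at most $\sqrt\lambda/(\gamma-1)$, and $\log(8\gamma)\le3+\log\sqrt\lambda\le3\sqrt\lambda$. Also $\gamma-1\ge(\ln\lambda)/B$. So the right side of (6) is at most $5B\lambda/\ln\lambda\le8B\lambda/\log\lambda$. □

### 3.2 A matching lower bound when $B$ grows

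The term $\log\lambda=\log\log k$ in Corollary 3.2(b) might look like an artifact of the proof. Fan strands alone show that it has the right order.

**Theorem 3.3** *If $5\le B\le\sqrt k$, then $L(B,k)\ge k^{\max\{1,\,B/(560\log\lambda)\}}$, even for undirected unit-capacity networks. Hence $L(B,k)=k^{\Theta(1+B/\log\log k)}$ in this range.*

*Proof* Let $\theta,n\ge2$ be integers. Use only fan strands, with

$$h=\theta n,\qquad\mu=1,\qquad w_i=2^{\lfloor i/\theta\rfloor},\qquad\sigma_i=2^i/w_i.$$

Together with the long path, this gives $k_0=\sum_{i=0}^hw_i\le2\theta2^n$ paths. We claim that deleting any set $C$ of at most $k_0-1$ edges leaves $\operatorname{dist}(s,t)\le70\theta\log n$. By (2),

$$\sum_iz_i<2\theta w_b.\tag{7}$$

Call a block of level $i\ge1$ *closed* if every strand of level $i$ has an edge of $C$ inside it. Let $\mathcal T$ be the set of blocks $I$ such that $I$ and all blocks containing it are closed. If $\mathcal T$ is empty, then $\operatorname{dist}(s,t)\le2$, so assume that it is not.

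No block of level $b$ is closed, so all members of $\mathcal T$ have level above $b$. Consider a half of a member of $\mathcal T$ that is not itself in $\mathcal T$. Its ends are within distance 3: either some strand crosses it in at most two surviving edges, or its level is $0=b$.

Take a chain $I_h\supset I_{h-1}\supset\dots\supset I_c$ in $\mathcal T$, where $I_i$ has level $i$ and $c$ is as small as possible. For $c-1\le j<h$, make the following definitions.

- $x_j$ is the midpoint of $I_{j+1}$.
- $J_j$ is a half of $I_{j+1}$ that is not in the chain.
- $\tau_j$ is the number of members of $\mathcal T$ contained in $J_j$.

Repeatedly halving members of $\mathcal T$ splits $J_j$ into $1+\tau_j$ blocks of the kind just considered. So the ends of $J_j$ are within distance $3(1+\tau_j)$.

If level $i>b$ has $n_i\ge1$ closed blocks, then $z_i\ge(n_i-1)w_i\ge(n_i-1)w_b$. The chain contains one closed block at every level occurring in $\mathcal T$. Therefore (7) gives $\sum_j\tau_j\le2\theta$.

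We now travel from any $x_j$ to $s$ or $t$. Each end of $I_i$ is $s$, $t$, or some $x_{j'}$ with $j'\ge i$. Thus both of the following moves either finish the trip or increase the index.

A *slow move* crosses $J_j$ from $x_j$ to an end of $I_{j+1}$, using at most $3(1+\tau_j)$ edges.

For $j-b\ge2\theta$, put $\varphi(j)=j+\lfloor(j-b)/\theta\rfloor$ and $i=\min\{h,\varphi(j)\}$. Since $\lfloor i/\theta\rfloor\ge\lfloor(j-b)/\theta\rfloor+\lfloor b/\theta\rfloor$, we have $2^j/\sigma_i\ge2^{\varphi(j)-i}w_b$. Lemma 2.3 then provides a *fast move*, of at most two edges from $x_j$ to an end of $I_i$, unless

$$z_j+z_i\ge2^{\varphi(j)-i}w_b.\tag{8}$$

The function $\varphi$ is strictly increasing. By (7), fewer than $4\theta$ indices with $\varphi(j)\le h$ satisfy (8). An index with $\varphi(j)>h$ can satisfy (8) only if $\varphi(j)-h<\log(2\theta)\le\theta$, so there are at most $\theta$ of those.

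Use a slow move when $j-b<2\theta$ or (8) holds, and a fast move otherwise. There are at most $7\theta$ slow moves, and together they use at most $3(7\theta+2\theta)=27\theta$ edges. Each fast move starts with $2\theta\le j-b<\theta n$. Unless it finishes the trip, it multiplies $j-b$ by at least $1+1/(2\theta)$. Hence there are at most $2\theta\log n$ fast moves. So every $x_j$ is within distance $D=27\theta+4\theta\log n$ of $s$ or $t$.

The points $x_j$ divide $[0,N]$ into $J_c,\dots,J_{h-1}$ and the two halves of $I_c$. We may therefore apply (1) with $E=3(1+2\theta)\le8\theta$. This gives $\operatorname{dist}(s,t)\le62\theta+8\theta\log n$, which proves the claim.

By Lemma 2.1 and monotonicity,

$$L(B,k)\ge2^{\theta n}\quad\text{whenever }B\ge70\theta\log n\text{ and }k\ge2\theta2^n.$$

Given $5\le B\le\sqrt k$, put $n=\lfloor\lambda/2\rfloor\ge2$ and $\theta=\lfloor B/(70\log\lambda)\rfloor$. If $\theta\ge2$, then both conditions hold and $\theta n\ge B\lambda/(560\log\lambda)$. If $\theta<2$, then $B/(560\log\lambda)<1$. In either case Lemma 2.2 completes the lower bound, and Corollary 3.2(b) gives the upper bound. □

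### 3.3 A superlinear lower bound when $B$ is fixed

The thresholds in Theorem 3.1 pass to a new scale at every step on each side of their center. To match this, a short path must also change scale with a single edge, whereas Lemma 2.3 uses two. We add strands that let a path change scale while keeping a tag. Paths with different tags use different strands, so that $C$ cannot stop them all.

**Theorem 3.4** *Fix $B\ge40$ and put $R=\lfloor B/2\rfloor-18$. Then $\log(L(B,k)/k)=\Omega(\lambda^{1-1/R})$ as $k\to\infty$, even for undirected unit-capacity networks.*

*Proof* Put

$$T=\lceil(4\lambda)^{1/R}\rceil,\qquad h=\lfloor\lambda+\lambda/T-\log(120\lambda)\rfloor,\qquad f=\lceil\log(60h)\rceil .$$

Since $R\ge2$ is fixed, for large $k$ we have $\lambda\le h\le2\lambda\le T^R/2$ and $f+1\le T/2$. Take $\sigma_i=2^{\lceil i/T\rceil}$, and use $\mu=15h$ copies of each fan strand.

At each level $i=eT<h$, where $e$ is a positive integer, we also add *ladder strands*. There is one for each integer $1\le a\le i-e$, each $\rho\in\{0,1,2\}$, and each multiple $d$ of $\sigma_i=2^e$ in $[0,2^i)$. Put $v=(d/2^e)\bmod2^a$. The strand contains $0$ and $N$, and for each $0\le q<2^{h-i}$ it contains

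$$
\begin{array}{ll}
q2^i\ \text{ and }\ q2^i+v2^{i-a}&\text{if }q\equiv\rho\pmod3,\\
q2^i+d&\text{if }q\equiv\rho+1\pmod3,\\
q2^i+v2^{i-a}&\text{if }q\equiv\rho+2\pmod3.
\end{array}
$$

Level $i$ now has at most $18hw_i$ paths. The sequence $\log w_i=i-\lceil i/T\rceil$ takes each value at most once, except that multiples of $T-1$ may occur twice. Thus $\sum_{i\le j}w_i\le2w_j+\frac43w_j$, and

$$Z_j\le60hw_j=4\mu w_j\qquad(0\le j\le h).\tag{9}$$

In particular, the total number $k_0$ of paths satisfies $\log k_0\le\log(120\lambda)+h-h/T\le\lambda$.

We claim that deleting any set $C$ of at most $k_0-1$ edges leaves $\operatorname{dist}(s,t)\le2R+36\le B$. Lemma 2.1 and monotonicity then give $\log(L(B,k)/k)\ge h-\lambda=\Omega(\lambda^{1-1/R})$, as required.

Call a multiple of $2^{b+3}$ strictly between $0$ and $N$ a *hub*. Consider a path of level $b$ that avoids $C$.

- If it is a fan strand, it meets a hub or an end at least every 16 edges.
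- If it is a ladder strand, it contains $q2^b$ for every $q\equiv\rho\pmod3$ in range, and has at most four edges per three blocks of level $b$. So it meets a hub or an end at least every 32 edges.
- If it is the long path, then $b=0$, and consecutive hubs or ends are within distance 24.

By (1) with $E=32$, it suffices to show that every hub is within distance $R+2$ of $s$ or $t$. We may assume that $b+3<h$, since otherwise there are no hubs.

Apply Lemma 2.3 with $j=b+3$ and $i=\min\{h,b+T\}$. Here $\sigma_i\le2\sigma_b$, so $2^j/\sigma_i\ge4w_b$, and the hypothesis follows from (2) and (9). Thus every hub is within distance 2 of a multiple $x$ of $2^i$. (This is trivial if the hub is itself such a multiple.) We may assume that $0<x<N$, and so $i=b+T<h$. It remains to reach $s$ or $t$ from $x$ in $R$ steps.

Put $\beta=\lceil b/T\rceil$ and $a=b-\beta+f$. Then $2^a\ge60hw_b$, so fewer than $2^a$ strands have positive excess. Say that a point $p$ has *tag $v$ at scale $e$* if $2^e$ divides $p$ and $p/2^e\equiv v\pmod{2^a}$. Define scales by

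$$e_1=i-a=\beta+T-f,\qquad e_{m+1}=Te_m-a.$$

The fixed point $e^*=a/(T-1)$ of this recurrence is at most $\beta+1$. Hence

$$e_m-e^*=T^{m-1}(e_1-e^*)\ge T^m/2.$$

Let $M$ be the first index with $Te_M\ge h$. Since $h\le T^R/2$, we have $M\le R-1$. For each $0\le v<2^a$ we make the following attempt, which stops as soon as it reaches $s$ or $t$.

1. Step from $x$ to a neighbor on the first copy of $F(i,v2^{e_1})$. This strand exists because $e_1\ge\beta+1=\log\sigma_i$. Both neighbors have tag $v$ at scale $e_1$.

2. For $m=1,\dots,M-1$, the current point $p$ has tag $v$ at scale $e_m$. Put $i'=Te_m<h$, and write $p=q2^{i'}+d$ with $0\le d<2^{i'}$. Step to a neighbor on the ladder strand of level $i'$ with parameters $a$, $d$, and $\rho\equiv q-1\pmod3$. This strand exists because $e_m>e^*$ gives $a\le i'-e_m$. The same inequality gives $d/2^{e_m}\equiv v\pmod{2^a}$. So each neighbor is $s$, $t$, or $(q\pm1)2^{i'}+v2^{i'-a}$, and the latter points have tag $v$ at scale $e_{m+1}$.

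3. The current point $p$ is now a multiple of $2^{e_M}$, and hence of $\sigma_h$. Step to $s$ or $t$ on the first copy of $F(h,p)$.

A successful attempt uses at most $M+1\le R$ edges. Different attempts use different strands, since the strand used at any stage determines $v$. An attempt gets stuck only on a strand of positive excess. Hence one of the $2^a$ attempts succeeds. □

### 3.4 Node-disjoint paths

We now return to the setting of [12]. Consider graphs or digraphs with non-adjacent $s$ and $t$ in which no set of at most $k-1$ other nodes meets every $s$–$t$ path of at most $B$ edges. Let $L'(B,k)$ be the least $L$ such that each of them has $k$ internally node-disjoint $s$–$t$ paths of at most $L$ edges.

**Corollary 3.5** *The bounds on $L(B,k)$ in Lemma 2.2, Corollary 3.2, and Theorems 3.3 and 3.4 hold, under the same hypotheses, for $L'(B+1,k)-1$. The lower bounds hold for simple undirected graphs. In particular, $L'(B,k)=k^{1+o(1)}$ for each fixed $B\ge6$.*

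*Proof* For the upper bounds, split each inner node into an arc of cost one and capacity one. Give the original arcs cost zero and infinite capacity, and discard those entering $s$ or leaving $t$. Every cycle then has positive cost. In the proof of Theorem 3.1, the potential never rises on an arc of cost zero, and it is constant on such an arc if the arc carries flow. So the node arcs of each flow path still partition $\{1,\dots,N\}$, and the threshold cuts contain only node arcs. The proof now applies with length measured by the number of inner nodes.

For the lower bounds, take the line graph of the example. Add a new source adjacent to the edges at $s$, and a new sink adjacent to the edges at $t$. A node set meeting all paths of at most $B+1$ edges in this graph is a $B$PC of the example. Conversely, the inner nodes of a path of at most $L+1$ edges contain an $s$–$t$ path of the example with at most $L$ edges. Thus short node-disjoint paths would give short edge-disjoint paths in the example. □

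Some cases remain open. For $B=4$, letting $\gamma\to\infty$ in Theorem 3.1 gives $L(4,k)\le8k$, but we have no matching example. For $5\le B<40$ we have determined the exponent of $k$, but not whether $L(B,k)/k$ is bounded. We have also not determined the order of $\log L(B,k)$ for $B>\sqrt k$.
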